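\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tw}{\widetilde w}
\newcommand{\tm}{\widetilde m}
\allowdisplaybreaks

\begin{document}

\title{Chaos in Matching Markets with Many Late Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-period matching market of Du and Livne, in which $n$ agents on each side may pair off early or wait for $k$ entrants on each side. They showed that for $k=1$ the probability of \emph{chaos}, meaning that no early matching is pairwise stable, tends to one. We prove that it is at least $1-Ce^{-cn/k}$ for all $n$ and $k$, so chaos prevails whenever $k=o(n)$. With the same probability, every early matching admits at least $cn/k$ disjoint deviations. We assume that the type densities are bounded above and away from zero near the lowest types, and that utility is linear, or smooth with positive slope, in the partner's type. For fixed $k$ the orders are sharp: a stable early matching exists with probability $e^{-\Theta(n)}$, and typically every early matching has $\Theta(n)$ disjoint deviations.
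\end{abstract}

\section{Introduction}

Participants in entry-level labor markets often sign contracts before the market has fully assembled \citep{RX}. \citet{DL} found that the timing of such contracts can fail to have any stable pattern. In their model, a single late entrant on each side makes it likely that every plan for who signs early will be abandoned by someone. Is this peculiar to a single entrant, who can move an incumbent by only one rank? How quickly does stability disappear as the market grows? And could a designer restore it by exempting a few agents from the stability requirement?

We take up these questions in the same model. There are $n$ men and $n$ women in the first period, and $k$ more of each in the second. A first-period couple may leave together, and everybody else is matched assortatively once the entrants have arrived. A realization of first-period types is chaotic if no early matching is pairwise stable. Theorem 1 of \citet{DL} states that the probability of chaos tends to one when $k=1$ and utility is linear. It assumes that the densities are continuous and positive at a common quantile, and bounded above and away from zero below that quantile. It gives no rate.

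Our main result bounds the probability that a stable early matching exists by $Ce^{-cn/k}$, with constants that depend on neither $n$ nor $k$. Chaos therefore prevails for every fixed number of entrants, and more generally whenever the entrants are a vanishing fraction of the market. Outside an event of the same small probability, \emph{every} early matching, assortative or not, has at least $cn/k$ deviations with no agent in common. We need the density bounds only near the lowest types, we need no continuity of the densities, and we allow smooth nonlinear utilities.

A second result shows how far such a bound can go. For fixed $k$, the probability of stability is at least exponentially small, so its logarithm is of order exactly $-n$. Some limit on $k$ is also necessary: with uniform types, linear utility and $k/n^3\to\infty$, universal waiting is stable with probability tending to one.

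The closest work is that of Du and Livne. Besides the model, we take four ideas from their 2010 paper: the four-step cycle in their two-couple example, the integral form of the gain from waiting, the uncrossing of early couples, and the observation that long runs of early couples are hard to sustain. Their later working paper \citep{DL16} shows that flexible transfers remove the timing problem. It also reports that, without flexible transfers and with few arrivals, the probability of sequential stability tends to zero.\footnote{Our description of that version is based on its abstract.} We know of no earlier exponential bound, bound for $k$ as large as $o(n)$, or lower bound on the number of deviations from all early matchings.

Other explanations of early contracting include insurance \citep{LR}, similarity of preferences \citep{Ha} and strategic complementarities \citep{EP}. \citet{Ye} studies the subsidy that a clearinghouse needs to prevent it. \citet{Do} proposes a different notion of dynamic stability, for which existence is guaranteed. In a static setting, \citet{CM} prove that the random roommates problem typically has no stable solution.

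Section~\ref{sec:model} sets out the model, and Section~\ref{sec:small} describes the local configuration behind our result. Section~\ref{sec:chaos} states the main theorem and outlines its proof. Section~\ref{sec:stability} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{The Basic Model}\label{sec:model}

\paragraph{Players} The first period has $n$ men and $n$ women, and $k$ entrants of each sex arrive in the second. All types are independent. Men's types have distribution $F$ and women's have distribution $G$, with densities $f$ and $g$. After an affine change of scale on each side, types lie in $[0,1]$. The first-period types $m_1<\dots<m_n$ and $w_1<\dots<w_n$ are commonly known. We identify agents with their types and ignore ties, which have probability zero.

\begin{assumption}\label{as:density}
There are $\tau\in(0,1]$ and $0<a\le b<\infty$ such that $a\le f,g\le b$ on $[0,\tau]$.
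\end{assumption}

\paragraph{Preferences} Agents maximize expected utility and do not discount. The following condition is imposed on each side of the market.

\begin{assumption}\label{as:utility}
Up to a positive affine transformation, which may depend on $z$, an agent of type $z$ obtains utility $\int_0^t\rho_z(s)\,ds$ from a partner of type $t$. The functions $\rho_z$ are positive and uniformly bounded, and $\rho_z(s)\to1$ as $s\downarrow0$, uniformly in $z$.
\end{assumption}

\paragraph{Game Order} Any first-period man and woman may match and exit for good. In the second period the remaining agents and the entrants are sorted by type, and agents of equal rank are matched.

\paragraph{Comments on Generality} Assumption~\ref{as:density} follows from hypothesis (ii) of the theorem of \citet{DL}, and we do not use their hypothesis (i). Their linear utilities are the case $\rho_z\equiv1$ of Assumption~\ref{as:utility}. That assumption also covers every continuously differentiable utility $u(z,t)$ on $[0,1]^2$ with $\partial_tu>0$: take $\rho_z(s)=\partial_tu(z,s)/\partial_tu(z,0)$. Agents may thus be risk averse or risk loving. The two sides may have different distributions and different utilities.

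\section{Chaos in a Small Neighborhood}\label{sec:small}

This section is an illustration, and the proofs do not depend on it. Suppose that each couple follows a simple rule. It wants to leave if, on both sides of the market, the nearest waiting agent below it is farther away than the nearest waiting agent above it. Du and Livne show that this rule approximates incentives in a large market with $k=1$.

Place four couples at $0,2,3,5$, and suppose that the outer two wait. None of the four plans for the inner two is consistent with the rule:
\begin{center}
\begin{tabular}{llccl}
\toprule
At 2 & At 3 & Gap below & Gap above & Deviation\\
\midrule
waits & waits & 2 & 1 & the couple at 2 leaves\\
leaves & waits & 3 & 2 & the couple at 3 leaves\\
leaves & leaves & 2 & 3 & the couple at 2 returns\\
waits & leaves & 1 & 2 & the couple at 3 returns\\
\bottomrule
\end{tabular}
\end{center}
This is the cycle in their example with types $2/5$ and $3/5$.

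The outer couples can be forced to wait. If the next couple up is at $13$, the couple at $5$ has too much to gain by waiting. The couple at $0$ has a gap of $2$ above it, and this keeps it in the market unless there is an unusually long gap somewhere below. We will call five couples with gaps proportional to $(2,1,2,8)$, and no such long gap below them, a \emph{trap}.

Two difficulties arise when $k\ge2$. First, incentives depend on up to $k$ waiting agents in each direction, and the identity of those agents is endogenous. Second, the argument that reduces the problem to assortative early matchings no longer applies, since it uses the fact that an agent moves by at most one rank. We therefore cannot assume that the men of a trap face the women of that trap.

\section{Chaos}\label{sec:chaos}

\begin{definition}
An \emph{early matching} is a set of disjoint couples, each consisting of a first-period man and a first-period woman. These couples leave, and all other first-period agents \emph{wait}.
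\end{definition}

\begin{definition}
A \emph{deviation} from an early matching is a man--woman pair of one of two kinds:
\begin{enumerate}
\item an early couple, one of whose members strictly prefers that the couple dissolve and both members wait;
\item a waiting man and a waiting woman who both strictly prefer each other to waiting.
\end{enumerate}
All other agents are assumed to follow the early matching. An early matching is \emph{pairwise stable} if it has no deviation. A realization is \emph{chaotic} if none of its early matchings is pairwise stable.
\end{definition}

Du and Livne also require the members of an early couple to prefer it strictly. A realization that is chaotic in our sense is therefore chaotic in theirs.

\begin{theorem}\label{thm:chaos}
Under Assumptions~\ref{as:density} and~\ref{as:utility} there are constants $c,C>0$, depending only on the distributions and utilities, with the following property. For all $n,k\ge1$, with probability at least $1-Ce^{-cn/k}$, every early matching has at least $cn/k$ pairwise disjoint deviations. In particular,
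\[
\Pr(\text{the realization is chaotic})\ \ge\ 1-Ce^{-cn/k},
\]
which tends to one whenever $k=o(n)$.
\end{theorem}

Because the deviations are disjoint, a designer who could compel fewer than $cn/k$ agents to comply would still face a deviation among the others. For fixed $k$, the designer would have to compel a positive fraction of the market. The theorem concerns the sign of the gains from deviating and makes no claim about their size.

\subsection{Roadmap to the Proof of Theorem~\ref{thm:chaos}}

We suppose that a small set of agents meets every deviation, and then find a deviation that avoids this set.

\textbf{Step 1. Moving to the bottom of the market.} We consider the lowest $N$ agents on each side, where $N$ is a small multiple of $n/k$. The expected number of entrants in this region is at most a small constant $\theta$, so the chance of being displaced by $d$ ranks is at most $\theta^d$. We bound the influence of distant waiting agents by error terms. An individual error may be large, but the errors sum to $O(\theta N)$ under every early matching (Lemma~\ref{lem:incentives}).

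\textbf{Step 2. Realigning the two sides.} The waiting agents cut each side into cells. A couple whose members lie in different cells is willing to leave only if its lower member is very near the top of his or her cell. Such couples are therefore rare in our region (Lemma~\ref{lem:align}). After they are deleted, together with the early couples that meet the exceptional set, men and women of equal rank take the same action.

\textbf{Step 3. Finding traps.} The deleted agents depend on the early matching, and so does the resulting alignment. We show that \emph{every} deletion of a small fraction of the agents leaves a number of traps proportional to $N$ (Lemma~\ref{lem:traps}). This holds because the failure probability for one deletion is exponentially small, at a rate that beats the number of deletions.

\textbf{Step 4. Completing the cycle.} The frequency of traps does not depend on $\theta$. If $\theta$ is small enough, the errors of Step 1 can spoil only a minority of them. The cycle of Section~\ref{sec:small} then operates in one of the others.

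\section{Stability}\label{sec:stability}

We now bound the probability of stability from below. In both parts of the next theorem the stable early matching is the empty one, so the conclusions also hold under the definition of Du and Livne.

\begin{theorem}\label{thm:stable}
\leavevmode
\begin{enumerate}
\item Under Assumptions~\ref{as:density} and~\ref{as:utility} there is $c'>0$ such that, for all $n,k\ge1$, the empty early matching is pairwise stable with probability at least $(c'/k^4)^n$.
\item If $F$ and $G$ are uniform on $[0,1]$ and utilities are linear, the empty early matching is pairwise stable with probability at least $1-2n^3/(k+1)$.
\end{enumerate}
\end{theorem}

For fixed $k$, part 1 and Theorem~\ref{thm:chaos} show that a stable early matching exists with probability $e^{-\Theta(n)}$. The number of disjoint deviations in Theorem~\ref{thm:chaos} is then also of the best possible order, since there can be at most $n$ disjoint pairs. Part 2 shows that the condition $k=o(n)$ cannot simply be dropped.

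\section{Conclusion}\label{sec:conclusion}

Under our two assumptions, the instability discovered by Du and Livne persists for any number of entrants that is small relative to the market. For a fixed number of entrants, it has overwhelming probability and involves a positive fraction of the agents.

Two questions remain. We do not claim that the exponent $n/k$ is sharp when $k$ grows. We also do not locate the transition to stability, which in the uniform linear model lies somewhere between the orders $k=n$ and $k=n^3$. Our method stops at $k$ of order $n$, because the region that entrants rarely reach then holds only a bounded expected number of incumbents.

\section{Appendix}

We use the following standard facts. If $X$ is binomial with mean $\nu>0$, then for $s>0$ and integers $j\ge1$,
\begin{equation}\label{eq:binomial}
\Pr(X\le\nu-s)\le e^{-s^2/(2\nu)},\quad
\Pr(X\ge\nu+s)\le e^{-s^2/(2\nu+2s)},\quad
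\Pr(X\ge j)\le\frac{\nu^j}{j!}.
\end{equation}
Also $\Pr(X\ge1)\ge\nu-\nu^2/2$. A set of size $M$ has at most $(e/p)^{pM}$ subsets of size at most $pM$, for $0<p\le1$. The spacings of independent uniform points are exchangeable, so any $j$ of them have a sum distributed as the $j$-th order statistic \citep{Py}.

Decreasing $\tau$ and increasing $b$ if necessary, we assume throughout that, for all $z$ on both sides,
\begin{equation}\label{eq:rho}
0.99\le\rho_z\le1.01\ \text{ on }[0,\tau],\qquad 0<\rho_z\le b\ \text{ on }[0,1].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:chaos}}

\subsubsection{Units and constants}

Put $\beta=b/a$. In this proof we multiply all types by $an$, keeping the names $F$, $G$ and $\rho$. Types now lie in $[0,an]$. On $[0,a\tau n]$, both densities lie between $1/n$ and $\beta/n$, and $\rho_z$ lies between $0.99$ and $1.01$.

For each $\epsilon\in(0,1)$ fix $\phi=\phi(\epsilon)\in(0,\epsilon/2]$ so small that
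\begin{equation}\label{eq:phi}
(2e/\phi)^{\phi}\le e^{\epsilon/16},\qquad (e\beta\phi/\epsilon)^{\epsilon}\le1/8 .
\end{equation}
Define, in this order,
\[
\epsilon_1=\frac1{100},\quad \epsilon_2=\frac{\phi(\epsilon_1)}3,\quad
\eta=\frac{\phi(\epsilon_2)}4,\quad K=\frac6\eta,\quad
\gamma=\frac{e^{-112\beta K}}{80\cdot2^{8}}.
\]
Note that $\eta<1/100$ and $K>600$. Next choose $\delta>0$, and then $\theta>0$, so that
\begin{gather}
\delta\le\min\{\eta/1000,\ \gamma/4\},\qquad (e/\delta)^{2\delta}\le e^{\gamma/2},\label{eq:delta}\\
\theta\le\min\{1/100,\ a\tau/2,\ \phi(\delta/3)/12,\ \gamma/9600\}.\label{eq:theta}
\end{gather}
None of these constants depends on $n$ or $k$. Finally, set
\[
N=\Big\lfloor\frac{\theta n}{3\beta k}\Big\rfloor,\qquad T=3N.
\]
We may assume that $N$ exceeds any threshold that depends only on the constants. Otherwise $n/k$ is bounded, and the theorem holds once $C$ is large enough to make $Ce^{-cn/k}\ge1$. We then have
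\begin{equation}\label{eq:region}
n\ge300N,\quad 2T\le a\tau n,\quad kF(T)\le\theta,\quad kG(T)\le\theta,\quad \frac nk\le\frac{6\beta N}{\theta}.
\end{equation}

\subsubsection{Incentives at the bottom of the market}

Fix a realization and an early matching. Let $x_1<\dots<x_\ell$ be the waiting men and $y_1<\dots<y_\ell$ the waiting women. Put $x_0=y_0=0$ and $x_{\ell+1}=y_{\ell+1}=\infty$. For $0\le i\le\ell$, the men's \emph{cell} $i$ is $[x_i,x_{i+1})$ and the women's cell $i$ is $[y_i,y_{i+1})$.

Write $\bar y_i=\min\{y_i,T\}$. Let $h_i=\bar y_{i+1}-\bar y_i$ for $0\le i\le\ell$, and $h_i=0$ for all other integers $i$. The \emph{error} of the women's cell $i$ is
\[
e_i=\theta h_i+\sum_{d\ne0}\theta^{|d|}h_{i+d}.
\]
Since $\sum_ih_i=T$,
\begin{equation}\label{eq:errors}
\sum_ie_i\le\Big(\theta+\frac{2\theta}{1-\theta}\Big)T\le12\theta N.
\end{equation}
Lengths and errors of the men's cells are defined in the same way and satisfy the same bound.

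\begin{lemma}\label{lem:incentives}
The following statements hold, as do those obtained by exchanging the two sides. In (a) and (b), $(x,y)$ is an early couple, the woman $y\le T$ lies in cell $i$, and the man $x$ does not strictly prefer to wait.
\begin{enumerate}
\item[(a)] If $x$ lies in a cell $j>i$, then $\bar y_{i+1}-y\le e_i$.
\item[(b)] If $x$ lies in cell $i$, then
\[
F(\min\{x,T\})\,(\bar y_{i+1}-y)\le1.05\,G(y)\,(y-y_i+e_i).
\]
\item[(c)] Let $1\le i<\ell$, with $x_i\le T$ and $y_{i+1}\le T$. Let $J$ be the number of waiting women of type at most $T$, and put $R=(4b/\tau)\,\theta^{J-i}\,n/k$. Then $x_i$ strictly prefers $y_i$ to waiting if
\[
1.05\,F(x_i)\,(h_i+e_i+R)<G(y_{i-1})\,h_{i-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a man $x$ who has rank $q$ among the first-period men who stay. Let $Y(t)$ count the first-period women of type at most $t$ who stay. Let $A$ count the entering men below $x$, and let $B(t)$ count the entering women of type at most $t$. These two counts are independent binomials with means $kF(x)$ and $kG(t)$. The man's second-period partner $W$ satisfies
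\[
W\le t\iff Y(t)+B(t)\ge q+A.
\]
His gain from waiting, relative to matching with $y$, is a positive multiple of
\begin{equation}\label{eq:gain}
\int_y^{an}\rho_x(t)\Pr(W>t)\,dt-\int_0^y\rho_x(t)\Pr(W\le t)\,dt .
\end{equation}
In (a) and (b) the couple $(x,y)$ is counted among those who stay, and \eqref{eq:gain} is at most zero. We use \eqref{eq:binomial} and \eqref{eq:region} repeatedly.

(a) Here $q=j+1\ge i+2$. For $y\le t<\bar y_{i+1}$ we have $Y(t)=i+1$, so $\Pr(W>t)\ge\Pr(B(t)=0)\ge1-\theta$. If $t<y$ lies in cell $i-d$, where $d\ge0$, then $Y(t)=i-d$ and $\Pr(W\le t)\le\Pr(B(t)\ge d+2)\le\theta^{d+2}$. Hence
\[
0.99(1-\theta)(\bar y_{i+1}-y)\le1.01\sum_{d\ge0}\theta^{d+2}h_{i-d}\le1.01\,\theta e_i,
\]
which implies (a).

(b) Here $q=i+1$. For $y\le t<\bar y_{i+1}$,
\[
\Pr(W>t)\ge\Pr(A\ge1)\Pr(B(t)=0)\ge(1-\theta)^2\,kF(\min\{x,T\}).
\]
If $t<y$ lies in cell $i-d$, then $\Pr(W\le t)\le\Pr(B(t)\ge d+1)\le kG(y)\theta^d$. The second integral in \eqref{eq:gain} is thus at most $1.01\,kG(y)(y-y_i+e_i)$. The claim follows because
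\begin{equation}\label{eq:105}
\frac{1.01}{0.99(1-\theta)^2}\le1.05 .
\end{equation}

(c) Take $x=x_i$, $y=y_i$ and $q=i$. For $t$ in cell $i-1$,
\[
\Pr(W\le t)\ge\Pr(A=0)\Pr(B(t)\ge1)\ge(1-\theta)^2\,kG(y_{i-1}).
\]
So the second integral in \eqref{eq:gain} is at least $0.99(1-\theta)^2kG(y_{i-1})h_{i-1}$. For $t$ in cell $i+d$, where $d\ge0$, conditioning on $B(t)$ gives
\[
\Pr(W>t)=\Pr(A\ge d+1+B(t))\le kF(x_i)\,\theta^d\,\E\,\theta^{B(t)}\le kF(x_i)\,\theta^de^{-kG(t)/2}.
\]
The range $t\le T$ therefore contributes at most $1.01\,kF(x_i)(h_i+e_i)$ to the first integral. For $t>T$ we have $d\ge J-i$. Since $G(t)\ge\min\{t/n,a\tau\}$,
\[
\int_0^{an}e^{-kG(t)/2}\,dt\le\frac{2n}k+an\,e^{-ka\tau/2}\le\frac{4n}{\tau k}.
\]
So the range $t>T$ contributes at most $kF(x_i)R$. By \eqref{eq:105}, the condition in (c) makes \eqref{eq:gain} negative.
\end{proof}

\subsubsection{Typical realizations}

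The \emph{low spacings} of the women are the intervals $(w_{r-1},w_r]$ for $1\le r\le2N$, where $w_0=0$. Those of the men are defined likewise. A realization is \emph{typical} if the following hold for the women, and the analogous statements hold for the men.
\begin{enumerate}
\item[(T1)] $w_{2N}\le T$.
\item[(T2)] $|nG(w_r)-r|\le\delta N$ for all $1\le r\le N$.
\item[(T3)] For each $\epsilon\in\{\epsilon_1,\epsilon_2,\delta/3\}$, any collection of at most $\phi(\epsilon)N$ low spacings has total length at most $\epsilon N$, and any collection of low spacings of total length at most $\phi(\epsilon)N$ has at most $\epsilon N$ members.
\end{enumerate}

\begin{lemma}\label{lem:typical}
There is a constant $c_1>0$ such that, for large $N$, the realization is typical with probability at least $1-e^{-c_1N}$.
\end{lemma}

\begin{proof}
The $u_r=G(w_r)$ are uniform order statistics, and $\Pr(u_r\le p)$ is the probability that a binomial with parameters $n$ and $p$ is at least $r$. Since $nG(T)\ge3N$, the bounds \eqref{eq:binomial} show that (T1) fails with probability at most $e^{-N/6}$. They also show that (T2) fails with probability at most $2Ne^{-\delta^2N/4}$.

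On (T1), each low spacing satisfies
\[
\frac n\beta(u_r-u_{r-1})\le w_r-w_{r-1}\le n(u_r-u_{r-1}).
\]
Fix $\epsilon$ and write $\phi=\phi(\epsilon)$. For $1\le j\le\phi N\le\epsilon N/2$ we have $\Pr(nu_j>\epsilon N)\le e^{-\epsilon N/8}$. There are at most $(2e/\phi)^{\phi N}$ collections of at most $\phi N$ low spacings. By exchangeability and \eqref{eq:phi}, the probability that (T1) holds and the first assertion of (T3) fails is at most $e^{-\epsilon N/16}$.

For $j=\lceil\epsilon N\rceil$, the last bound in \eqref{eq:binomial} gives
\[
\Pr(nu_j\le\beta\phi N)\le(e\beta\phi N/j)^j\le8^{-N}.
\]
There are at most $4^N$ collections of $j$ low spacings. So the probability that (T1) holds and the second assertion fails is at most $2^{-N}$. Summing over the three values of $\epsilon$ and the two sides proves the lemma.
\end{proof}

\subsubsection{Realigning the two sides}

Given an early matching and a set $Z$ of agents, call an early couple \emph{regular} if neither member is in $Z$ and its members lie in cells with the same number. Call all other early couples \emph{irregular}. Ranks in the next lemma refer to the original lists of $n$ agents.

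\begin{lemma}\label{lem:align}
Suppose that the realization is typical, that $|Z|\le\delta N/3$, and that every deviation contains a member of $Z$. Then, on each side, at most $\delta N$ of the lowest $N$ agents belong to irregular couples.
\end{lemma}

\begin{proof}
\emph{Mark} an early couple if it meets $Z$, or if its members lie in cells with different numbers and the member in the lower cell has rank less than $2N$.

We first count the marked couples. At most $\delta N/3$ of them meet $Z$. Consider one that avoids $Z$, and suppose that its lower member is a woman $w_r$ in cell $i$. The couple is not a deviation, and $w_{r+1}\le\bar y_{i+1}$ by (T1). Lemma~\ref{lem:incentives}(a) gives
\[
(w_r,w_{r+1}]\subseteq[\bar y_{i+1}-e_i,\ \bar y_{i+1}].
\]
By \eqref{eq:errors} and \eqref{eq:theta}, the low spacings arising in this way have total length at most $12\theta N\le\phi(\delta/3)N$. By (T3) there are at most $\delta N/3$ of them. The same holds when the lower member is a man. In all, at most $\delta N$ couples are marked.

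It remains to show that an irregular couple with a member of rank at most $N$ is marked. Suppose that one is not. By symmetry, we may assume that its man $x$ has rank at most $N$ and lies in cell $j$, while its woman has rank at least $2N$ and lies in a lower cell. Then the lowest $2N-1$ women all lie in cells numbered below $j$.

If one of these women is a waiting woman $y_i$, associate her with $x_i$. If she has an early partner in a cell numbered below $j$, associate her with that partner. The associated men are distinct and lie below $x$, so this accounts for at most $N-1$ women. Each of the remaining women, of whom there are at least $N$, has a partner in a higher cell than her own. Their couples are all marked, which contradicts the bound $\delta N$.
\end{proof}

\subsubsection{Traps}

A \emph{thinning} is a pair $(D,D')$ of subsets of $\{1,\dots,N\}$, each of size at most $\delta N$. Delete the women with ranks in $D$ and the men with ranks in $D'$. For $r\le N/2$, let $\tw_r=w_{\alpha(r)}$ and $\tm_r=m_{\alpha'(r)}$ be the $r$-th lowest remaining woman and man. The ranks $\alpha(r)$ and $\alpha'(r)$ depend only on the thinning, and they lie in $[r,r+\delta N]$.

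Let $r_0=\lceil\eta N\rceil$. In a typical realization all of these agents have types at most $T$. Moreover, (T2) and $\delta\le\eta/1000$ imply, for large $N$, that
\begin{equation}\label{eq:ratio}
\frac1{1.01}\le\frac{F(\tm_r)}{G(\tw_s)}\le1.01
\qquad\text{if } r_0\le r,s\le N/2\text{ and }|r-s|\le2.
\end{equation}

Put $\Delta_{r_0}=\tw_{r_0}$, and $\Delta_s=\tw_s-\tw_{s-1}$ for $r_0<s\le N/2$. An index $r\in[r_0,N/2]$ is \emph{sheltered} if
\begin{equation}\label{eq:shelter}
2\Delta_s\le K+\tw_r-\tw_s\qquad\text{for all }r_0\le s\le r.
\end{equation}
A \emph{candidate} is an index $r\in\{r_0,r_0+5,r_0+10,\dots\}$ with $r+4\le N/2$. There are at least $N/11$ candidates when $N$ is large.

\begin{definition}\label{def:trap}
Let $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(2,1,2,8)$. A \emph{trap} is a sheltered candidate $r$ such that, for $j=1,\dots,4$, both $\tw_{r+j}-\tw_{r+j-1}$ and $\tm_{r+j}-\tm_{r+j-1}$ lie in $[\lambda_jK,\lambda_jK+1]$. Its \emph{members} are the ten agents with indices $r,\dots,r+4$.
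\end{definition}

\begin{lemma}\label{lem:traps}
For large $N$, with probability at least $1-e^{-c_1N}-e^{-\gamma N/2}$, the realization is typical and every thinning has more than $\gamma N$ traps.
\end{lemma}

\begin{proof}
Fix a thinning. Call a candidate $r$ \emph{eligible} if it is sheltered, if $\tw_r,\tm_r\le T$, and if $\alpha(r+4)=\alpha(r)+4$ and $\alpha'(r+4)=\alpha'(r)+4$. Let $Q$ be the number of eligible candidates, and let $S$ be the number of these that are traps.

\emph{A typical realization has $Q\ge N/20$.} Call $\Delta_s$ \emph{long} if it exceeds $K/2$. The $\Delta_s$ sum to at most $3N$, so at most $6N/K=\eta N$ of them are long. Each $\Delta_s$ is the length of a union of low spacings. Apart from spacings that end at deleted women, this union has one spacing if $s>r_0$, and $r_0$ spacings if $s=r_0$. The long $\Delta_s$ together thus comprise at most
\[
r_0+\eta N+\delta N\le4\eta N=\phi(\epsilon_2)N
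\]
low spacings. By (T3) their sum is at most $\epsilon_2N$.

Suppose that $r>r_0$ is not sheltered, and let $s$ violate \eqref{eq:shelter}. Then $\Delta_s$ is long, and the low spacing ending at $\tw_r$ is contained in $[\tw_s-\Delta_s,\ \tw_s+2\Delta_s]$. The low spacings arising in this way have total length at most $3\epsilon_2N=\phi(\epsilon_1)N$. By (T3), at most $N/100+1$ indices are not sheltered. Each deleted agent violates the rank conditions for at most one candidate. Hence
\[
Q\ge N/11-N/100-1-2\delta N\ge N/20.
\]

\emph{An eligible candidate is a trap with conditional probability at least $80\gamma$.} Here we do not condition on typicality. Let $\mathcal F_r$ be generated by $w_1,\dots,w_{\alpha(r)}$ and $m_1,\dots,m_{\alpha'(r)}$. It determines whether $r$ is eligible, and whether each earlier candidate is eligible or a trap.

Suppose that $r$ is eligible, and write $v=\tw_r$ and $n'=n-\alpha(r)$. Given $\mathcal F_r$, the higher women are $n'$ independent draws from $G$ conditioned to exceed $v$. The lowest four have joint density
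\[
n'(n'-1)(n'-2)(n'-3)\prod_{j=1}^4\frac{g(z_j)}{1-G(v)}\cdot
\Big(\frac{1-G(z_4)}{1-G(v)}\Big)^{n'-4}
\]
at $v<z_1<\dots<z_4$. The set prescribed by Definition~\ref{def:trap} has volume one, and on it $z_4\le v+14K\le2T$. Since $n'-3\ge n/2$ and $1-G(v)\ge1/2$, the density on this set is at least
\[
2^{-4}(1-28\beta K/n)^n\ge2^{-4}e^{-56\beta K}
\]
for large $N$. The men are conditionally independent of the women and satisfy the same bound. The product of the two bounds is $80\gamma$.

\emph{The union bound.} Let $I_r$ indicate that $r$ is an eligible trap. If $r$ is eligible, then
\[
\E[e^{-I_r}\mid\mathcal F_r]\le1-(1-e^{-1})80\gamma\le e^{-40\gamma}.
\]
If it is not, then $I_r=0$. Conditioning successively on the $\mathcal F_r$ gives $\E\,e^{-S+40\gamma Q}\le1$. By Markov's inequality,
\[
\Pr(Q\ge N/20,\ S\le\gamma N)\le e^{-\gamma N}.
\]
By \eqref{eq:delta} there are at most $(e/\delta)^{2\delta N}\le e^{\gamma N/2}$ thinnings. Summing over them and applying Lemma~\ref{lem:typical} completes the proof.
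\end{proof}

\subsubsection{Completing the cycle}

Fix a realization in the event of Lemma~\ref{lem:traps}. We show that every early matching has more than $\delta N/6$ disjoint deviations. Since $N\ge\theta n/(6\beta k)$, this proves the theorem.

Suppose that some early matching does not. Take a maximal family of disjoint deviations, and let $Z$ be the set of their members. Then $|Z|\le\delta N/3$, and every deviation meets $Z$.

Delete the members of all irregular couples. By Lemma~\ref{lem:align}, the deletions among the lowest $N$ agents of the two sides form a thinning. Its sequences $\tw_r$ and $\tm_r$ list the lowest remaining agents. No waiting agent has been deleted, and cells with the same number now contain equally many men and women. Hence for each $r\le N/2$ exactly one of the following holds:
\begin{itemize}
\item $(\tm_r,\tw_r)=(x_i,y_i)$ for some $i$, in which case we say that $r$ \emph{waits};
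\item $\tm_r$ and $\tw_r$ are early agents in cells with the same number, and they have the same rank among the remaining early agents of their cells. In this case we say that $r$ \emph{leaves}.
\end{itemize}

\paragraph{Many traps are unaffected by the errors.} Call the women's cell $i$ \emph{disturbed} if $e_i>(K+h_i)/100$, and define disturbed men's cells likewise. By \eqref{eq:errors}, the sum of $K+h_i$ over the disturbed women's cells is at most $1200\,\theta N$.

The intervals $[\tw_r,\tw_{r+4}]$ of different traps are disjoint and have length at least $13K$. So $[\bar y_i,\bar y_{i+1}]$ meets at most $2+h_i/(13K)\le K+h_i$ of them. The same holds for the men.

Call a trap \emph{clean} if it has no member in $Z$ and its interval on each side meets no disturbed cell of that side. The number of clean traps is at least
\[
\gamma N-2400\,\theta N-\delta N/3\ \ge\ \gamma N/2.
\]

\paragraph{A necessary condition for leaving.} Suppose that $s\in[r_0,N/2]$ leaves, and that $\tw_s$ lies in an undisturbed cell $i$. We claim that
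\begin{equation}\label{eq:leave}
\bar y_{i+1}-\tw_s\le1.2\,(\tw_s-y_i)+K/10 .
\end{equation}
Let cell $i$ contain $p$ regular couples, and let $\tw_s$ be the $q$-th lowest of their women. Then $q$ of these couples have a woman at or below $\tw_s$, and $p-q+1$ have a man at or above $\tm_s$. Some regular couple $(x,y)$ therefore has $y\le\tw_s$ and $x\ge\tm_s$. It avoids $Z$, so it is not a deviation. Lemma~\ref{lem:incentives}(b) and monotonicity give
\[
F(\tm_s)(\bar y_{i+1}-\tw_s)\le1.05\,G(\tw_s)(\tw_s-y_i+e_i).
\]
By \eqref{eq:ratio}, $\bar y_{i+1}-\tw_s\le1.1\,(\tw_s-y_i+e_i)$. Now substitute
\[
e_i\le\frac{K+(\bar y_{i+1}-\tw_s)+(\tw_s-y_i)}{100}
\]
and rearrange to obtain \eqref{eq:leave}.

\paragraph{In a clean trap $r$, the indices $r$, $r+2$ and $r+3$ wait.} Suppose that $r$ leaves, with $\tw_r$ in cell $i$. Let $s$ be the least index in $[r_0,r]$ such that $\tw_s$ is an early woman in that cell. Then $\tw_s-y_i\le\Delta_s$ by the definition of $\Delta_s$. Also $\bar y_{i+1}\ge\tw_{r+1}$, so \eqref{eq:shelter} gives
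\[
\bar y_{i+1}-\tw_s\ge2K+\tw_r-\tw_s\ge2\Delta_s+K.
\]
This contradicts \eqref{eq:leave}. Hence $r$ waits.

If $r+3$ leaves, then \eqref{eq:leave} at $r+3$ gives $8K\le1.2(5K+3)+K/10$, which is false. Hence $r+3$ waits.

Suppose that $r+2$ leaves. If $r+1$ also leaves, then \eqref{eq:leave} at $r+1$ gives $3K\le1.2(2K+1)+K/10$. If $r+1$ waits, then \eqref{eq:leave} at $r+2$ gives $2K\le1.2(K+1)+K/10$. Both inequalities are false, so $r+2$ waits.

\paragraph{The lowest clean trap contains a deviation.} Let $r$ be that trap. Let $(x_i,y_i)$ be the pair with index $r+1$ if $r+1$ waits, and the pair with index $r+2$ otherwise. In both cases $(x_{i-1},y_{i-1})=(\tm_r,\tw_r)$.

In the first case $h_{i-1}\ge2K$ and $h_i\le K+1$. In the second case $h_{i-1}\ge3K$ and $h_i\le2K+1$. Since cell $i$ is undisturbed, both cases give
\[
h_{i-1}\ge2K,\qquad h_i\le\tfrac23h_{i-1}+1,\qquad e_i\le(K+h_i)/100 .
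\]
Every other clean trap contains a waiting woman above $y_i$ and of type at most $T$. In the notation of Lemma~\ref{lem:incentives}(c), this means $J-i\ge\gamma N/2-1$. By \eqref{eq:region},
\[
R\le(24\,b\beta/\tau)\,N\,\theta^{\gamma N/2-2}\le1
\]
for large $N$. It follows that
\[
h_i+e_i+R\le0.68\,h_{i-1}+2.01\le0.7\,h_{i-1}.
\]
By \eqref{eq:ratio}, $F(x_i)\le1.01\,G(y_{i-1})$. Since $1.05\cdot1.01\cdot0.7<1$, Lemma~\ref{lem:incentives}(c) shows that $x_i$ strictly prefers $y_i$ to waiting.

The men of the trap satisfy the same bounds on gaps and errors, and every other clean trap also contains a waiting man. The same calculation with the sides exchanged shows that $y_i$ strictly prefers $x_i$ to waiting. Thus $(x_i,y_i)$ is a deviation that avoids $Z$, which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We return to the original units, with types in $[0,1]$. All agents wait.

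\subsubsection{Part (1)}

Put $\epsilon=1/(20k^2)$ and $\sigma=\epsilon\min\{\tau,1/b\}/(n+1)$. Consider the event that $F(m_1)\ge1-\epsilon$ and that $w_j\in[j\sigma,(j+\frac12)\sigma]$ for every $1\le j\le n$. Since $n!\ge(n/e)^n$, its probability is at least
\[
\epsilon^n\,n!\,(a\sigma/2)^n\ \ge\ \Big(\frac{a\min\{\tau,1/b\}}{4e}\,\epsilon^2\Big)^n=(c'/k^4)^n
\]
for a constant $c'>0$. We show that there is no deviation on this event.

Set $w_{n+1}=(n+1)\sigma$, and $w_j=0$ for $j\le0$. Fix a man $m_i$ and let $q=\min\{i+k,n+1\}$. With probability at least $1-2k\epsilon$, all entering men are below him and all entering women are above $w_{n+1}$. In that case his partner has type at least $w_q\ge w_{q-1}+\sigma/2$. In every case his partner has type at least $w_{i-k}\ge w_{q-1}-2k\sigma$. By \eqref{eq:rho}, his normalized gain from waiting, relative to $w_{q-1}$, is at least
\[
0.99\,(1-2k\epsilon)\,\sigma/2-1.01\,(2k\epsilon)(2k\sigma)>0 .
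\]
So he does not want to leave with any first-period woman $w_j$ with $j<i+k$. A woman $w_j$ with $j\ge i+k$ is sure to obtain a man of type at least $m_{j-k}\ge m_i$ by waiting, so she does not strictly prefer $m_i$. Hence no pair deviates. \qed

\subsubsection{Part (2)}

Let $\xi_1<\dots<\xi_k$ be the entering women, and put $\xi_j=0$ for $j\le0$. Then $\E\,\xi_j\ge j/(k+1)$ for all $j\le k$.

A first-period man $m$ has second-period rank at least $A+1$, where $A$ is binomial with mean $km$ and independent of the $\xi_j$. There are only $n$ first-period women, so his partner has type at least $\xi_{A+1-n}$. His partner's expected type is therefore at least
\[
\frac{km+1-n}{k+1}\ge m-\frac n{k+1}.
\]
The same bound holds for women. A pair $(m,w)$ can thus deviate only if $|m-w|<n/(k+1)$. Each of the $n^2$ pairs of independently drawn first-period types satisfies this with probability at most $2n/(k+1)$. A union bound finishes the proof. \qed

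\begin{thebibliography}{99}

\bibitem[Chin and Michelen(2026)]{CM}
Chin, B., and M. Michelen (2026). The random stable roommates problem typically has no solution. arXiv:2601.07612.

\bibitem[Doval(2022)]{Do}
Doval, L. (2022). Dynamically stable matching. \emph{Theoretical Economics} 17, 687--724.

\bibitem[Du and Livne(2010)]{DL}
Du, S., and Y. Livne (2010). Chaos and unraveling in matching markets. arXiv:1009.0769.

\bibitem[Du and Livne(2016)]{DL16}
Du, S., and Y. Livne (2016). Rigidity of transfers and unraveling in matching markets. Working paper, January 10.

\bibitem[Echenique and Pereyra(2016)]{EP}
Echenique, F., and J. S. Pereyra (2016). Strategic complementarities and unraveling in matching markets. \emph{Theoretical Economics} 11, 1--39.

\bibitem[Halaburda(2010)]{Ha}
Halaburda, H. (2010). Unravelling in two-sided matching markets and similarity of preferences. \emph{Games and Economic Behavior} 69, 365--393.

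\bibitem[Li and Rosen(1998)]{LR}
Li, H., and S. Rosen (1998). Unraveling in matching markets. \emph{American Economic Review} 88, 371--387.

\bibitem[Pyke(1965)]{Py}
Pyke, R. (1965). Spacings. \emph{Journal of the Royal Statistical Society, Series B} 27, 395--449.

\bibitem[Roth and Xing(1994)]{RX}
Roth, A. E., and X. Xing (1994). Jumping the gun: Imperfections and institutions related to the timing of market transactions. \emph{American Economic Review} 84, 992--1044.

\bibitem[Yenmez(2026)]{Ye}
Yenmez, M. B. (2026). Market unraveling and the cost of prevention. arXiv:2612.34005.

\end{thebibliography}

\end{document}
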